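# Safety of Model-Based Temporal Difference Learning against Arbitrary Opponents

Claude

*Autonomous unpublished manuscript*

***Abstract*— Model-Based Temporal Difference Learning is analyzed in turn-based stochastic games, against an opponent that may err on purpose to provoke errors later. We determine exactly how much the agent's greedy moves can be made to lose per unit that the opponent gives away. For TD(0) this exchange rate is $\gamma\rho$ if $\gamma\rho\le1$ and infinite otherwise, where $\gamma$ is the discount factor and $\rho\ge1$ is an explicit constant of the learning rates. For TD($\lambda$) with $\lambda>0$ it is always infinite. Polynomial learning rates give TD(0) the rate $\gamma$, which no algorithm that learns best responses can improve. With learning rates $c/n$, the value of every game is secured if and only if $\lambda=0$ and $c\ge1/(1-\gamma)$.**

## I. Introduction

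An agent in Reinforcement Learning values a situation by what followed it in the past. In a game, part of what followed was chosen by an opponent, who therefore has some control over what the agent believes.

Model-Based TD-Learning updates state values by temporal differences [1] and selects actions by a one-step lookahead in a known model. Van Hasselt and Wiering [2] proved that it converges to the optimal values in a Markov Decision Process (MDP), and named chess, go and backgammon as applications. Their theorem covers a game when the opponent is a fixed part of the environment. It does not cover a hustler, who plays badly for a while, waits until the agent relies on this, and then collects. Can the hustler collect more than it invested?

We show that the answer depends on one number computed from the learning rates. Below a threshold, the agent loses at most a fixed fraction of what it was given, although it never solves the game and keeps no account of its winnings. Above the threshold, bootstrapping can multiply a gift by any factor. Both cases occur among the learning rates allowed in [2], and the common choice $1/n$ is on the wrong side. With eligibility traces, no choice is safe.

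Section II gives the setting and discusses earlier work. Section III bounds the errors of the agent. Section IV constructs opponents that match these bounds and ends with the main theorem.

## II. Reinforcement Learning in Games

A game consists of:

- a finite set of states $S$, each owned by the agent or by the opponent;
- a finite nonempty set of actions in each state;
- a transition function $T(s,a,s')$ and an expected reward $R(s,a)$ for the agent.

The discount factor $0<\gamma<1$ is fixed, and play continues forever. At time $t$ the owner of $s_t$ selects $a_t$. Let $\mathcal F_t$ be the past up to and including this choice. Given $\mathcal F_t$, the next state has distribution $T(s_t,a_t,\cdot)$, and the reward $r_t$ has mean $R(s_t,a_t)$ and variance bounded by a constant. The opponent may use any randomized rule that depends on the past.

### A. Values and Errors

For $V:S\to\mathbb R$ put

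$$Q_V(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s').$$

The value of the game is the unique $V^*$ with $V^*(s)=\max_aQ_{V^*}(s,a)$ in the agent's states and $V^*(s)=\min_aQ_{V^*}(s,a)$ in the opponent's states [3]. The error of the move at time $t$ is

$$d_t=Q_{V^*}(s_t,a_t)-V^*(s_t).$$

It is nonpositive when the agent moves and nonnegative when the opponent moves. Let $g_{\max}$ be the largest error available to the opponent, or zero if it owns no states. Let $m_{\min}$ be the smallest nonzero absolute error available to the agent. If the agent cannot err, our bounds on its errors are trivial.

### B. Learning the Values

The agent keeps a lookup table $V_t$ for all states. Its learning rates are a fixed sequence with

$$1\ge\alpha_1\ge\alpha_2\ge\dots>0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty.\tag{1}$$

Let $N_t(s)$ count the visits to $s$ up to and including time $t$, and let $n_t=N_t(s_t)$. Since $S$ is finite, $n_t\to\infty$. TD($\lambda$), with $0\le\lambda\le1$, updates every state visited so far by

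$$V_{t+1}(s)=V_t(s)+\alpha_{N_t(s)}e_t(s)\delta_t,\qquad\delta_t=r_t+\gamma V_t(s_{t+1})-V_t(s_t).\tag{2}$$

The traces start at zero and satisfy $e_t(s)=\gamma\lambda e_{t-1}(s)$ for $s\ne s_t$. We allow both accumulating traces, $e_t(s_t)=1+\gamma\lambda e_{t-1}(s_t)$, and replacing traces, $e_t(s_t)=1$ [4]. The algorithm of [2] is the case $\lambda=0$.

Define

$$\beta(i,n)=\prod_{j=i+1}^n(1-\alpha_j),\qquad\rho_i=\alpha_i\sum_{n\ge i}\beta(i,n),\qquad\rho=\limsup_i\rho_i.$$

After $n$ TD(0) updates of a state, its $i$-th target has weight $\alpha_i\beta(i,n)$. So $\rho_i$ is the total weight of that target over all later visits. This sum appears in the analysis of Q-Learning by Jin et al. [5], who chose their learning rates to control it.

Monotonicity gives $\rho_i\ge1$. Two cases are of particular interest.

- If $\alpha_n=n^{-\omega}$ with $1/2<\omega<1$, then $\rho=1$. Indeed, once $1/\alpha_{n+1}-1/\alpha_n\le\varepsilon$, we have $(1-\varepsilon)\beta(i,n)\le\beta(i,n)/\alpha_n-\beta(i,n+1)/\alpha_{n+1}$. Summing gives $\rho_i\le1/(1-\varepsilon)$.
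- If $n\alpha_n\to c\in(0,\infty)$, then for each $\varepsilon>0$, all large $i$ and all $n\ge i$,
$$(i/n)^{c+\varepsilon}\le\beta(i,n)\le(i/n)^{c-\varepsilon}.\tag{3}$$
Hence $\rho=c/(c-1)$ for $c>1$, and $\rho=\infty$ for $c\le1$. In particular, $\gamma\rho\le1$ exactly when $c(1-\gamma)\ge1$.

### C. Selecting Actions

A move of the agent is *greedy* if it maximizes $Q_{V_t}(s_t,\cdot)$, and *exploratory* otherwise. Let $\chi_t$ indicate an exploratory move at time $t$, and let $\epsilon_t$ be its probability given the past before $a_t$ is chosen.

The policy is greedy in the limit with infinite exploration (GLIE) [6]. By this we mean that, with probability one, $\epsilon_t\to0$, and the agent takes each action infinitely often in each of its states that is visited infinitely often. An example is choosing uniformly at random with probability $1/n_t$ and greedily otherwise. By the strong law for martingales, only $o(t)$ of the first $t$ moves are exploratory.

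### D. Safety and the Exchange Rate

The *gift* $g_t$ equals $d_t$ at moves of the opponent and zero otherwise. The *mistake* $m_t$ equals $-d_t$ at greedy moves of the agent and zero otherwise. Put

$$G_t=\sum_{k<t}g_k,\qquad M_t=\sum_{k<t}m_k.$$

These totals determine the agent's long-run returns. Let $J_t=\sum_{i\ge0}\gamma^ir_{t+i}-V^*(s_t)$ be the return in excess of the game value, and let

$$\xi_t=r_t+\gamma V^*(s_{t+1})-Q_{V^*}(s_t,a_t).$$

Then $J_t=d_t+\xi_t+\gamma J_{t+1}$. The $\xi_t$ are martingale differences, and both $\xi_t$ and $J_t$ have bounded second moments. So $\sum_{k<t}\xi_k$ and $J_t$ are $o(t)$ with probability one, and

$$(1-\gamma)\sum_{k<t}J_k=G_t-M_t+o(t).\tag{4}$$

We call the agent *safe* if $\liminf_t\frac1t\sum_{k<t}J_k\ge0$ with probability one, for every game, initial table and opponent.

For nonnegative sequences, write $A_t\preceq B_t$ if $\sup_t\big(A_t-(1+\varepsilon)B_t\big)<\infty$ for every $\varepsilon>0$. The *exchange rate* $\kappa$ is the infimum of all $K$ such that $M_t\preceq KG_t$ with probability one, for every game, initial table, GLIE policy and opponent. It is infinite if there is no such $K$. By (4), $\kappa\le1$ implies safety.

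### E. Earlier Guarantees against Opponents

The closest result for a simple learning rule is due to Jehiel and Samet [7]. In a repeated game tree, a player who values moves by their average final payoff secures the maxmin payoff, up to the cost of exploration. That rule does not bootstrap, and in a tree each position is reached by one route. Our counterexamples use states that are reached by several routes, which is the situation in which [2] recommends state values.

Other algorithms are designed to be safe [8]. Ganzfried and Sandholm [9], from whom we take the word gift, compute the game value and risk only what has been won above it.

For episodic Markov games with an unobserved opponent, Tian et al. [10] obtain regret $\tilde O(K^{2/3})$ against the game value in $K$ episodes. They use bonuses, bandit subroutines and learning rates that favor recent samples. Liu et al. make this guarantee adaptive [11] and improve it to $\tilde O(\sqrt K)$ [12], identifying lagging value estimates as an obstacle for the earlier method. These bounds hold in finite time and allow simultaneous moves. They correspond to inequalities of the form $M_t\le G_t+o(t)$. Our bounds are asymptotic, but they apply to unmodified TD-Learning and give the exact factor in front of $G_t$, with a bounded additive term.

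It is also known that Q-Learning can be manipulated, by strategic play in normal-form games [13] or by altering its rewards [14]. Our opponent makes only legal moves and pays for each of them.

## III. Bounds on the Mistakes

In this section $\lambda=0$, the learning rates satisfy (1), and the policy is GLIE. All statements hold with probability one. Implied constants may depend on the sample path, and $\|\cdot\|$ is the maximum norm.

### A. The Values Become Optimistic

Let $I$ be the set of states visited infinitely often. We say that a table $X_t$ *has targets* $y_t$ if

$$X_{t+1}(s_t)=(1-\alpha_{n_t})X_t(s_t)+\alpha_{n_t}y_t$$

and its other entries are unchanged. A sequence $w_t$ is *negligible* if $\sum_{t:s_t=s}\alpha_{n_t}w_t$ converges for every $s$. By martingale convergence, martingale differences are negligible whenever their conditional variances are bounded along the sample path. In particular, $\xi_t$ and $\chi_t-\epsilon_t$ are negligible.

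The first lemma is a standard averaging fact. Its proof is pathwise, so the targets may depend on the future.

*Lemma 1:* Let $X_t$ have targets $y_t+w_t$, with $y_t$ bounded and $w_t$ negligible, and let $s\in I$. Then the lower and upper limits of $X_t(s)$ lie between those of $y_t$ along the non-exploratory visits to $s$.

*Proof:* Index by the visits to $s$, and let $u$ be the upper limit of $y_n$ along the non-exploratory ones. For some $B$ we have $y_n\le u+o(1)+B\chi_n$. Move the negligible term $B(\chi_n-\epsilon_n)$ from $y_n$ to $w_n$. Then $\limsup y_n\le u$ along all visits.

Put $\tau_n=\sum_{j\ge n}\alpha_jw_j$, which tends to zero. We have

$$X_{n+1}+\tau_{n+1}=(1-\alpha_n)(X_n+\tau_n)+\alpha_n(y_n+\tau_n).$$

Since $\sum\alpha_n=\infty$, this gives $\limsup X_n\le u$. The lower bound is symmetric. ■

Write $\Delta_t=V_t-V^*$ and $P_tX=\sum_{s'}T(s_t,a_t,s')X(s')$. For the rest of this section,

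$$y_t=d_t+\gamma P_t\Delta_t=Q_{V_t}(s_t,a_t)-V^*(s_t),\qquad U=\frac{g_{\max}}{1-\gamma}.$$

*Lemma 2:* The table $\Delta_t$ is bounded and has targets $y_t$ plus a negligible sequence. For $s\in I$, all limit points of $\Delta_t(s)$ lie in $[0,U]$. Moreover, $\limsup y_t\le U$, and $y_t\ge-o(1)$ along greedy moves.

*Proof:* The targets of $\Delta_t$ are $d_t+\xi_t+\gamma\Delta_t(s_{t+1})$. Let $X_t$ have targets $\xi_t$, with $X_0=0$. It is bounded by Lemma 1. The table $\Delta_t-X_t$ has targets

$$d_t+\gamma X_t(s_{t+1})+\gamma(\Delta_t-X_t)(s_{t+1}).$$

By induction its norm is at most the larger of $\|\Delta_0\|$ and $\sup_t(|d_t|+\gamma\|X_t\|)/(1-\gamma)$. So $\Delta_t$ is bounded. Its targets differ from $y_t$ by martingale differences with bounded conditional variances, and these are negligible.

If an action is taken infinitely often in a state, all its possible successors lie in $I$. Hence $P_t$ is supported on $I$ for large $t$. By infinite exploration, every action in a state of $I$ owned by the agent also leads into $I$.

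Let $\mu=\min_{s\in I}\liminf_t\Delta_t(s)$. At moves of the opponent, $d_t\ge0$ gives $y_t\ge\gamma\mu-o(1)$. At greedy moves, comparison with an optimal action $a^*$ gives

$$y_t\ge\gamma\sum_{s'}T(s_t,a^*,s')\Delta_t(s')\ge\gamma\mu-o(1).$$

Lemma 1 yields $\mu\ge\gamma\mu$, so $\mu\ge0$.

Similarly, let $\mu'=\max_{s\in I}\limsup_t\Delta_t(s)$. Then $\mu'\le\limsup y_t\le g_{\max}+\gamma\mu'$, which gives both upper bounds. ■

When the opponent owns no states, $U=0$, and Lemma 2 reduces to the convergence theorem of [2].

### B. Credit Values

Noise and exploration vanish from $\Delta_t$ in the limit, but their sum over time can be far larger than $G_t$. To remove them we introduce a table that is used only in the analysis.

Fix $0<\eta<m_{\min}/2$ and put $\theta=1-2\eta/m_{\min}$. The *credit* $C_t$ is the table with $C_0=0$ and targets

$$z_t=\max(y_t-\eta,0).$$

It is nonnegative and bounded. The next lemma says that new credit and mistakes are both paid for by a gift or by the credit of the next state.

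*Lemma 3:* There is a random $\gamma'\in(0,\gamma)$ such that, for all large $t$,

$$z_t+\theta m_t\le g_t+\gamma'P_tC_t.\tag{5}$$

*Proof:* Since $y_t-z_t\le\eta$, Lemma 1 gives $\Delta_t\le C_t+\eta+o(1)$ on $I$. Choose $\gamma'\in(0,\gamma)$ with $(\gamma-\gamma')\sup_t\|C_t\|\le(1-\gamma)\eta/2$. For large $t$,

$$y_t-\eta\le d_t+\gamma P_tC_t-(1-\gamma)\eta/2\le d_t+\gamma'P_tC_t.$$

If $m_t=0$, then (5) follows because $d_t\le g_t$ and the right side of (5) is nonnegative.

If $m_t>0$, the move is greedy, so $y_t\ge-\eta$ for large $t$ by Lemma 2. Then

$$z_t\le y_t+\eta\le-m_t+2\eta+\gamma'P_tC_t\le-\theta m_t+\gamma'P_tC_t.\qquad■$$

We use the following form of the conditional Borel–Cantelli lemma [15]. Let $X_k$ be nonnegative, uniformly bounded and $\mathcal F_{k+1}$-measurable. Then, with probability one, the series $\sum X_k$ and $\sum E\{X_k|\mathcal F_k\}$ either both converge, or both diverge and the ratio of their partial sums tends to one.

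*Lemma 4:* For every $p\ge1$, $\ \sum_{k<t}(P_kC_k)^p\preceq\sum_{k<t}C_k(s_k)^p$.

*Proof:* Jensen's inequality gives $(P_kC_k)^p\le E\{C_k(s_{k+1})^p|\mathcal F_k\}$. Apply the cited result to $\min(C_k(s_{k+1})^p,B)$ for each integer $B$. On paths with $\sup_k\|C_k\|^p\le B$, the truncation changes neither series. Therefore

$$\sum_{k<t}(P_kC_k)^p\preceq\sum_{k<t}C_k(s_{k+1})^p.$$

Finally, $C_{k+1}(s_{k+1})\ge(1-\alpha_{n_k})C_k(s_{k+1})$ and $\alpha_{n_k}\to0$. Shifting the index changes the sum by a bounded amount. ■

### C. Mistakes Are Paid for by Gifts

*Theorem 1:* If $\gamma\rho\le1$, then $M_t\preceq\gamma\rho\,G_t$ in every game and against every opponent.

*Proof:* Since $\rho$ is finite, so is every $\rho_i$. Put $Z_t=\sum_{k<t}z_k$ and $W_t=\gamma'\sum_{k<t}P_kC_k$. Expanding each credit in its targets and exchanging the sums, as in [5], gives

$$\sum_{k<t}C_k(s_k)\le\sum_{k<t}\rho_{n_k}z_k\preceq\rho Z_t.$$

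By Lemma 4 and the strict inequality $\gamma'<\gamma$, we get $W_t\le\gamma\rho Z_t+O(1)$.

Now sum (5) over all times, and separately over the times with $m_k>0$, at which $g_k=0$. This gives

$$Z_t+\theta M_t\le G_t+W_t+O(1),\qquad\theta M_t\le W_t+O(1).$$

Because $\gamma\rho\le1$, the three inequalities combine to

$$G_t\ge\theta M_t+\Big(\frac1{\gamma\rho}-1\Big)W_t-O(1)\ge\frac{\theta}{\gamma\rho}M_t-O(1).$$

Let $\eta\to0$ along a sequence, so that $\theta\to1$. ■

For smaller learning rates a bound survives, but it depends on the game through the ratio $\Lambda=g_{\max}/m_{\min}$.

*Theorem 2:* Let $n\alpha_n\to c$ with $0<c<1/(1-\gamma)$, and put $p=1/(c(1-\gamma))>1$. Then, in every game and against every opponent,

$$M_t\preceq p\Big(\frac{\Lambda}{1-\gamma}\Big)^{p-1}G_t.$$

*Proof:* We first prove a version of Hardy's inequality [16] by telescoping. Index by the visits to one state of $I$, so that $C_{n+1}=(1-\alpha_n)C_n+\alpha_nz_n$. Convexity with weights $1-\gamma\alpha_n$ and $\gamma\alpha_n$ gives

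$$C_{n+1}^p\le(1-\alpha_n)^p(1-\gamma\alpha_n)^{1-p}C_n^p+\gamma\alpha_n(z_n/\gamma)^p.$$

The first coefficient is $1-(1/c+\gamma)\alpha_n+O(\alpha_n^2)$. Multiplying by $n$,

$$nC_{n+1}^p-(n-1)C_n^p\le-(c\gamma+o(1))C_n^p+(c\gamma+o(1))(z_n/\gamma)^p.$$

Summing over visits and states gives $\sum_{k<t}C_k(s_k)^p\preceq\gamma^{-p}\sum_{k<t}z_k^p$. By Lemma 4 and $\gamma'<\gamma$,

$$\sum_{k<t}(\gamma'P_kC_k)^p\le\sum_{k<t}z_k^p+O(1).\tag{6}$$

For large $k$, inequality (5) implies

$$z_k^p+(\theta m_k)^p\le(\gamma'P_kC_k)^p+pU^{p-1}g_k.$$

If $g_k=0$, this follows from $u^p+v^p\le(u+v)^p$. If $g_k>0$, then $m_k=0$ and $z_k\le U$, and it follows from $u^p-v^p\le pu^{p-1}(u-v)$.

Summing and using (6) gives $\theta^pm_{\min}^{p-1}M_t\le pU^{p-1}G_t+O(1)$. Again let $\eta\to0$. ■

## IV. Failures of Safety

The constructions in this section work against every GLIE policy, with probability one. The games are deterministic and share the following parts.

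- Play starts at a *hub* $h$, owned by the opponent.
- A *corridor* $b_1\to\dots\to b_L\to h$ has one action in each state. To *exit* is to move to $b_1$. We write $\zeta=\gamma^L/(1-\gamma)$.
- An *offer* $(x,f)$ is a state of the agent with two actions. Declining exits. Accepting moves to $x$ with reward $-f$, where $0<f\le1$ is the *fee*.

Rewards that are not mentioned are zero. Every state has an action with reward zero. Rewards are nonpositive in the agent's states and lie in $\{0,1\}$ in the opponent's states. Thus $V^*=0$ and $d_t=r_t$. We take $V_0=0$, so the agent starts with the exact game value.

### A. Amplifying a Gift

Here $\lambda=0$. Induction gives $V_t\le1/(1-\gamma)$ and $V_t(b_1)\le\zeta$. Accepting an offer is therefore the only greedy action when

$$f\le\gamma V_t(x)-\zeta.\tag{7}$$

The opponent will make offers only when (7) holds. All targets are then nonnegative, so $V_t\ge0$. A declined offer is repeated until it is accepted, which happens by infinite exploration. The state $x$ is not visited in the meantime.

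Suppose that a state has been visited $n$ times and then receives $\ell$ targets of at least $v$. Divide its later visits into blocks of length $\ell$. Throughout block $j$ its value is at least $vq_j$, where

$$q_j=\big(1-\beta(n,n+\ell)\big)\,\beta\big(n+\ell,\,n+(j+1)\ell\big).$$

The next lemma shows that a bounded number of blocks can recover nearly all of $\rho$.

*Lemma 5:* For every $0<r<\rho$ there is an integer $D$ such that $\sum_{j=1}^Dq_j\ge r$ for pairs $(n,\ell)$ with $n$ and $\ell$ arbitrarily large.

*Proof:* Let $\phi_i(u)=\beta(i,i+\lfloor u/\alpha_i\rfloor)$ for $u\ge0$. This function is nonincreasing, is at most one, and has integral $\rho_i$. Fix $r<r'<\rho$. We claim that, for some $K$,

$$\int_0^{K+1}\phi_i>r'\quad\text{for infinitely many }i.\tag{8}$$

Choose $\mu\in(0,1)$ with $r'/(1-\mu)<\rho$, and $K$ with $Ke^{-2r'/\mu}>r'$. Suppose that (8) fails. Then for all large $i$ we have $\alpha_i\le1/2$ and, with $N=\lfloor K/\alpha_i\rfloor$,

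$$\alpha_i\sum_{j=i}^{i+N}\beta(i,j)\le r'.\tag{9}$$

Some $j\in(i,i+N]$ satisfies $\beta(i,j)/\alpha_j\le\mu/\alpha_i$. Otherwise (9) would give $\sum_{j=i+1}^{i+N}\alpha_j\le r'/\mu$. Every $\beta(i,j)$ in (9) would then be at least $e^{-2r'/\mu}$, and the left side would exceed $r'$.

Repeating this choice gives $i=i_0<i_1<\dots$ with $\beta(i,i_k)/\alpha_{i_k}\le\mu^k/\alpha_i$. By (9) at $i_k$, the indices in $[i_k,i_{k+1})$ contribute at most $r'\mu^k$ to $\rho_i$. So $\rho_i\le r'/(1-\mu)<\rho$ for all large $i$. This contradiction proves (8).

Choose $\eta\in(0,1)$ with $(1-\eta)(r'-\eta)\ge r$, and put $D=\lceil2(K+1)/\eta\rceil$. For a large $i$ satisfying (8), choose $n<i$ with

$$\sigma=\sum_{j=n+1}^i\alpha_j\in[\eta/2,\eta],$$

and put $\ell=i-n$. By (1) this is possible, and both $n$ and $\ell$ tend to infinity with $i$.

Monotonicity gives $\ell\alpha_i\le\sigma$, so $\beta(i,i+j\ell)\ge\phi_i(j\sigma)$. Also $1-\beta(n,i)\ge1-e^{-\sigma}\ge(1-\eta)\sigma$. Hence

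$$\sum_{j=1}^Dq_j\ge(1-\eta)\sigma\sum_{j=1}^D\phi_i(j\sigma)\ge(1-\eta)\int_\sigma^{K+1}\phi_i\ge(1-\eta)(r'-\eta)\ge r.\qquad■$$

*Theorem 3:* For $\lambda=0$ we have $\kappa\ge\gamma\rho$. If $\gamma\rho>1$, then $\kappa=\infty$.

*Proof:* Take $r$ and $D$ as in Lemma 5, and an integer $H\ge0$. The opponent owns the nodes of a complete $D$-ary tree of depth $H$. Each node can exit, and each node other than the root can move to its parent. The root can also exit with reward 1. There is an offer $(x,f)$ for each leaf $x$ and each multiple $f$ of $\zeta$ in $(0,1]$. The hub can move to any node or offer.

The opponent plays in rounds, each using a pair $(n,\ell)$ from Lemma 5.

1) It visits nodes directly from the hub and exits, until each node has been visited $n$ times.
2) It visits the root $\ell$ times and exits with reward 1.
3) It treats the inner nodes level by level, starting at the root. For each such node and for $j=1,\dots,D$ in order, it plays $\ell$ times the path hub, $j$-th child, node, exit.
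4) It brings the agent to each leaf in $D$ blocks of $\ell$ visits, through offers chosen below, and exits with reward zero.

After step 1, each node thus receives $\ell$ initial targets followed by $D$ blocks of visits. The initial targets of the root are at least 1. If those of a node are at least $v$, those of its $j$-th child are at least $\gamma vq_j$. So throughout block $j$, the leaf with address $(j_1,\dots,j_H)$ has value at least

$$v'=\gamma^Hq_{j_1}\cdots q_{j_H}q_j.$$

In this block the opponent uses the largest available fee $f\le\gamma v'-\zeta$, so that (7) holds. If there is none, it moves from the hub directly to the leaf. In either case it collects at least $\gamma v'-2\zeta$ per visit.

The gifts of the round total $\ell$. Summing over leaves and blocks, its mistakes total at least $F\ell$, where

$$F=(\gamma r)^{H+1}-2\zeta D^{H+1}.\tag{10}$$

Choose each new pair so that $n$ is at least the current visit counts, and let $\ell$ grow so fast that the sum of the earlier lengths is $o(\ell)$. Then $G_t\to\infty$ and $\limsup M_t/G_t\ge F$.

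Letting $L\to\infty$ gives $\kappa\ge(\gamma r)^{H+1}$ for all $r<\rho$ and all $H$. Take $H=0$ for the first claim, and let $H\to\infty$ for the second. ■

For learning rates of order $1/n$, the opponent can stay ahead forever, and the exponent in Theorem 2 is attained.

*Theorem 4:* Let $\lambda=0$ and $n\alpha_n\to c$ with $0<c<1/(1-\gamma)$. Put $p=1/(c(1-\gamma))$.

1) For every $K>0$ there are a game and an opponent with $\liminf_t(M_t-KG_t)/t>0$.
2) There is $A>0$, depending only on $c$ and $\gamma$, such that for every large $\Lambda$ some game with $g_{\max}/m_{\min}=\Lambda$ and some opponent give $G_t\to\infty$ and $\limsup_tM_t/G_t\ge A^p\Lambda^{p-1}$.

*Proof:* For the first claim, fix $1/\gamma<r<\rho$ and take $\ell=\lceil\eta n\rceil$ with $\eta>0$. By (3), as $n\to\infty$,

$$q_j\to\big((1+\eta)^c-1\big)\big(1+(j+1)\eta\big)^{-c}.$$

The sum of these limits over $j\ge1$ is infinite if $c\le1$. If $c>1$, it tends to $c\int_0^\infty(1+u)^{-c}du=\rho$ as $\eta\to0$. We can therefore fix $\eta$ and $D$ so that $\sum_{j\le D}q_j\ge r$ for every large $n$.

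Play the rounds of Theorem 3 consecutively, with $n_1$ large and $n_{i+1}=n_i+(D+1)\ell_i$. Put $\Sigma_i=\ell_1+\dots+\ell_i$. Then $\Sigma_{i+1}/\Sigma_i\to1+(D+1)\eta$, which does not depend on $H$ or $L$. By (10) we can choose $H$ and then $L$ so that $F>K(1+(D+1)\eta)$.

Throughout round $i+1$ we have $M_t\ge F\Sigma_i$ and $G_t\le\Sigma_{i+1}$. Declined offers are exploratory and take $o(t)$ time in total, so $t=O(\Sigma_i)$. This proves the first claim.

For the second claim, use one opponent state $x$ that can exit with reward 0, exit with reward 1, or stay at $x$. Add one offer $(x,1/\Lambda)$, let the hub move to $x$ or to the offer, and take $\zeta\le1/\Lambda$. Condition (7) holds when $V_t(x)\ge2/(\gamma\Lambda)$. Put

$$A=\gamma(1-2^{-c})2^{-c}/4,\qquad N=\lfloor(A\Lambda)^p\rfloor\ge2.$$

In one round, the opponent raises the visit count of $x$ to a large $n$ by exits with reward 0, and then gives $n$ gifts. It next stays at $x$, exiting at visit number $2nN$. Finally it has the offer accepted $2nN$ times, exiting with reward 0 each time.

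The gifts raise $V(x)$ to at least $1-2^{-c}-o(1)$. Staying at visit $j$ multiplies $V(x)$ by $1-(1-\gamma)\alpha_j$, so that phase retains a fraction of at least $N^{-1/p}-o(1)$. The last phase retains at least $2^{-c}-o(1)$. Thus $V(x)\ge4/(\gamma\Lambda)-o(1)$ at every offer, and (7) holds for large $n$.

The ratio of mistakes to gifts in the round is $2N/\Lambda\ge A^p\Lambda^{p-1}$. Let $n$ grow fast enough between rounds that earlier gifts are $o(n)$. ■

### B. Eligibility Traces

With traces, the optimism of Lemma 2 is lost. A mistake that the opponent provokes is charged to the good move that preceded it. The agent then avoids that move, and the opponent only has to keep up the deception during the rare exploratory visits.

*Theorem 5:* For every $\lambda\in(0,1]$ there are a game and an opponent such that, for all learning rates (1) and both kinds of traces, $G_t/t\to0$ while $M_t/t$ converges to a positive constant.

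*Proof:* Besides the hub and the corridor there are three states.

- The opponent's state $x$ can exit with reward 0 or 1.
- The state $o$ is the offer $(x,f)$, with $f=\gamma(2-\lambda)/4$.
- The agent's state $w$ can move to $o$, or exit with reward $-f'$, where $f'=\gamma^2\lambda/8$.

The hub can move to $w$ or $x$. The opponent normally moves to $w$, and exits from $x$ with reward 0. After each lap in which the offer was accepted, it plays one lap directly through $x$ and exits with reward 1. The rewards at $x$ therefore alternate between 0 and 1. By infinite exploration, every state is visited infinitely often.

Put $B=2/(1-\gamma)$, $\nu=\gamma\lambda/32$ and $\eta=6B\zeta/(1-\gamma)$. Choose $L$ so large that

$$\gamma^LB+\eta/(1-\gamma)\le\nu.$$

In particular, $\gamma\nu+\eta\le\nu<1$.

*a) The update as an average.* Fix $t$, and define the truncated $\lambda$-returns by $Y_{t-1}=r_{t-1}+\gamma V_{t-1}(s_t)$ and

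$$Y_k=r_k+\gamma\big((1-\lambda)V_k(s_{k+1})+\lambda Y_{k+1}\big)\qquad(k<t-1).$$

Assume that $\|V_k\|\le B$ for $k<t$, so that $|\delta_k|\le3B$. Let $\tau$ be the last visit to a state $s$ before time $t$, and let it be the $n$-th visit. We claim that

$$V_t(s)=(1-\alpha_n)V_\tau(s)+\alpha_n(Y_\tau+E),\qquad|E|\le\eta.\tag{11}$$

Visits to the same state are at least $L+2$ steps apart. Hence $e_k(s_{k+1})\le\zeta$ and $1\le e_\tau(s)\le1+\zeta$. By (2),

$$V_t(s)=V_\tau(s)+\alpha_ne_\tau(s)\Gamma,\qquad\Gamma=\sum_{k=\tau}^{t-1}(\gamma\lambda)^{k-\tau}\delta_k.$$

For $k<t-1$ we have

$$Y_k-V_k(s_k)=\delta_k+\gamma\lambda\big(Y_{k+1}-V_k(s_{k+1})\big),\qquad|V_{k+1}(s_{k+1})-V_k(s_{k+1})|\le3B\zeta.$$

So $Y_\tau-V_\tau(s)$ is within $3B\zeta/(1-\gamma)$ of $\Gamma$. The same is true of $e_\tau(s)\Gamma$, which proves (11).

Backward induction gives $|Y_k|\le1+\gamma B=B-1$. Then (11) gives $\|V_t\|\le B$, so the assumption holds at all times.

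*b) The corridor.* Put $B_{L+1}=B$ and $B_j=\gamma B_{j+1}+\eta$. By (11) and downward induction on $j$, the value of $b_j$ and all returns starting at $b_j$ are bounded by $B_j$ in absolute value. By the choice of $L$, $B_1\le\nu$.

*c) The three states.* Take $t$ in (11) to be the time of the next visit to $s$. The values at successive visits then have targets $Y_\tau+E$, so Lemma 1 applies to them. Between visits the value changes by $O(\alpha_n)$.

At $x$, each target is within $\nu$ of the reward. The rewards alternate and $\sum(-1)^n\alpha_n$ converges. Hence $|V_t(x)-1/2|\le\nu+o(1)$.

At $o$, the lookahead value of accepting exceeds that of declining by at least

$$-f+\gamma/2-2\gamma\nu-o(1)=\gamma(\lambda/4-2\nu)-o(1).$$

So accepting is eventually the only greedy action. It is always followed by reward 0 at $x$, and so its target is at most

$$-f+\gamma(1-\lambda)(1/2+\nu)+\gamma\lambda\nu+\eta+o(1)\le-\gamma\lambda/4+\nu+o(1).$$

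By Lemma 1, $\limsup V_t(o)\le-\gamma\lambda/4+\nu$.

At $w$, the lookahead value of exiting therefore exceeds that of moving to $o$ by at least

$$-f'+\gamma^2\lambda/4-2\gamma\nu-o(1)=\gamma^2\lambda/16-o(1).$$

Eventually the agent moves to $o$ only when it explores. Each gift follows a separate visit to $o$, so $G_t=o(t)$. All but $o(t)$ of the laps have length $L+2$ and contain the greedy mistake $f'$. Thus $M_t/t\to f'/(L+2)$. ■

### C. The Exact Exchange Rate

We can now state the main theorem.

*Theorem 6:* Consider Model-Based TD($\lambda$) under the following assumptions:

1) The table $V$ is updated by (2).
2) The learning rates satisfy (1).
3) The policy is GLIE with respect to the one-step lookahead values $Q_{V_t}$.

Then

$$\kappa=\begin{cases}\gamma\rho&\text{if }\lambda=0\text{ and }\gamma\rho\le1,\\ \infty&\text{otherwise.}\end{cases}$$

In the first case the agent is safe, and for $\lambda>0$ it is not. If $n\alpha_n\to c\in(0,\infty)$, it is safe if and only if $\lambda=0$ and $c(1-\gamma)\ge1$.

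*Proof:* The formula follows from Theorems 1, 3 and 5. By (4), Theorem 1 gives safety, while Theorem 5 and the first part of Theorem 4, with $K=1$, give its failure. When $n\alpha_n\to c$, the conditions $\gamma\rho\le1$ and $c(1-\gamma)\ge1$ are equivalent by Section II-B. ■

For $\alpha_n=n^{-\omega}$ with $1/2<\omega<1$, TD(0) has $\kappa=\gamma$. No algorithm that learns a best response to every stationary opponent can do better. To see this, let the hub lead to a single offer $(x,f)$ with $f<\gamma-\zeta$, and let $x$ exit with reward 0 or 1. Against the opponent that always gives 1, accepting is the only best response. Each acceptance is an error of size $f$ followed by a gift of size 1, and $f$ can be arbitrarily close to $\gamma$.

As an example, take $\gamma=0.9$ and $\lambda=0$. The learning rates $n^{-2/3}$ give $\kappa=0.9$, and $10/(n+9)$ give $\kappa=1$. The learning rates $1/n$ give $\kappa=\infty$, and by Theorems 2 and 4 the worst ratio of mistakes to gifts is then of order exactly $\Lambda^9$. All three satisfy the conditions for convergence in [2].

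## V. Conclusion

We have determined how much an arbitrary opponent can gain by misleading Model-Based TD-Learning. With polynomial learning rates, TD(0) secures the value of every turn-based stochastic game and has the best exchange rate available to any learner of best responses. The guarantee is lost when the total weight of a target exceeds $1/\gamma$, because each bootstrapping step can then enlarge a gift. It is also lost for every positive trace parameter.

Our bounds are asymptotic, and $M_t$ leaves out exploratory moves, whose cost is $o(t)$. Finite-time versions remain to be found. It would also be useful to know whether some other multi-step update has a finite exchange rate.

## References

[1] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, pp. 9–44, 1988.

[2] H. van Hasselt and M. A. Wiering, "Convergence of model-based temporal difference learning for control," in *Proc. IEEE Symposium on Approximate Dynamic Programming and Reinforcement Learning*, 2007.

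[3] L. S. Shapley, "Stochastic games," *Proceedings of the National Academy of Sciences*, vol. 39, pp. 1095–1100, 1953.

[4] S. P. Singh and R. S. Sutton, "Reinforcement learning with replacing eligibility traces," *Machine Learning*, vol. 22, pp. 123–158, 1996.

[5] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan, "Is Q-learning provably efficient?" in *Advances in Neural Information Processing Systems 31*, 2018.

[6] S. Singh, T. Jaakkola, M. Littman, and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Machine Learning*, vol. 38, pp. 287–308, 2000.

[7] P. Jehiel and D. Samet, "Learning to play games in extensive form by valuation," *Journal of Economic Theory*, vol. 124, pp. 129–148, 2005.

[8] R. Powers and Y. Shoham, "New criteria and a new algorithm for learning in multi-agent systems," in *Advances in Neural Information Processing Systems 17*, 2004.

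[9] S. Ganzfried and T. Sandholm, "Safe opponent exploitation," *ACM Transactions on Economics and Computation*, vol. 3, no. 2, 2015.

[10] Y. Tian, Y. Wang, T. Yu, and S. Sra, "Online learning in unknown Markov games," in *Proc. International Conference on Machine Learning*, 2021.

[11] J. Liu, H. Luo, Z. Zhang, and L. J. Ratliff, "Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation," arXiv:2602.07205, 2026.

[12] J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang, "Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games," arXiv:2611.01649, 2026.

[13] Y. Arslantas, E. Yuceel, and M. O. Sayin, "Strategizing against Q-learners: A control-theoretical approach," arXiv:2403.08906, 2024.

[14] X. Zhang, Y. Ma, A. Singla, and X. Zhu, "Adaptive reward-poisoning attacks against reinforcement learning," in *Proc. International Conference on Machine Learning*, 2020.

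[15] D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Annals of Probability*, vol. 1, pp. 910–925, 1973.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
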